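# Limits of Continuous Relaxation for Gibbs Distributions of L-/M-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximity theorems of Moriguchi and Tsuchimura place the minimizers of a discrete L$^\natural$-/M$^\natural$-convex function in $n$ variables within $\ell_\infty$-distance $n$ of those of its continuous relaxation. We determine how far these theorems extend from minimizers to Gibbs distributions, that is, to the distributions proportional to $e^{-f}$ on $\mathbf Z^n$ and on $\mathbf R^n$, assuming that both exist. For L$^\natural$-convex functions the two distributions can be coupled within distance $n$ almost surely, and $n$ is optimal. For M$^\natural$-convex functions no subexponential bound holds. We construct a linear function on an integral generalized polymatroid for which the two means differ by $\Omega(1.618^n)$. Even the centroid of such a polytope can be at distance $\Omega(1.28^n)$ from the average of its integer points. We also show that in the M$^\natural$-convex case some coupling always has expected distance $2^{O(n)}$, so that the worst-case expected distance is $2^{\Theta(n)}$.

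## 1 Introduction

Continuous relaxation is useful in discrete optimization when a proximity theorem keeps the relaxed solution near an integer one. Such theorems were first known for separable convex problems [5]. Moriguchi and Tsuchimura [12] gave them for the two nonseparable classes of discrete convex analysis [13]. If a discrete L$^\natural$- or M$^\natural$-convex function in $n$ variables is the restriction of a continuous function of the same class with bounded domain, then each minimizer of either function is within $\ell_\infty$-distance $n$ of a minimizer of the other. The M-convex case was developed further by Moriguchi, Shioura and Tsuchimura [11]. See [2, 15] for later proximity results, which also concern optimal solutions.

In this paper we ask whether the bound of [12] holds for the distributions proportional to $e^{-\beta f}$ on $\mathbf Z^n$ and on $\mathbf R^n$. Minimizers describe only the limit $\beta\to\infty$. Both classes are closed under positive multiples, so we take $\beta=1$ and assume that the two distributions exist. Although the classes share the same bound for minimizers, they behave very differently here. For L$^\natural$-convex functions the bound $n$ remains valid. For M$^\natural$-convex functions the two means can be exponentially far apart, even when the relaxation is the convex closure and the two problems have the same unique minimizer. This construction is our main result. We complement it with an upper bound on the expected distance, which matches up to the base of the exponential.

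The closest earlier comparison of means that we know is by Jin and Rubinstein [7]. They expand the average of the integer points of a fixed lattice polytope around its centroid as the polytope is dilated. Our bounds are instead uniform over a class, and we know of no earlier bounds of this kind for L$^\natural$- or M$^\natural$-convex functions. The L$^\natural$-convex proof uses the four functions theorem [1, 8] and monotone sequential couplings in the manner of [6, 9]; related inequalities appear in [4]. The lower bound amplifies a failure of negative dependence, a phenomenon observed for matroids by Seymour and Welsh [18].

## 2 Preliminaries

We write $\|\cdot\|$ for the $\ell_1$-norm, $\chi_i$ for the $i$th unit vector, $\mathbf 1$ for the all-one vector, and $t_+=\max(t,0)$. All convex functions of real variables are closed and proper. As in [12], a "continuous" L$^\natural$-/M$^\natural$-convex function is one of real variables, and it may take the value $+\infty$.

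Call a convex function $\varphi:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ *normalizable* if
$$0<\int e^{-\varphi}<\infty\quad\text{and}\quad \operatorname{dom}\varphi\cap\mathbf Z^n\ne\emptyset .$$
It is standard that then $\varphi(x)\ge a\|x\|-b$ for some $a>0$ and $b$. Hence there are probability distributions $\mu^{\mathbf Z}_\varphi$ on $\mathbf Z^n$ and $\mu^{\mathbf R}_\varphi$ on $\mathbf R^n$ proportional to $e^{-\varphi}$, called the *Gibbs distributions* of $\varphi$.

A *coupling* is a random pair $(X,\bar X)$ with these two marginals. Let $\operatorname{prox}(\varphi)$ be the infimum of $\mathrm E\|X-\bar X\|_\infty$ over all couplings. It is at least $\|\mathrm EX-\mathrm E\bar X\|_\infty$.

### 2.1 L-Convex Functions

A convex function $\bar g$ on $\mathbf R^n$ is L$^\natural$-convex if
$$\bar g(p)+\bar g(q)\ge \bar g((p-\alpha\mathbf 1)\vee q)+\bar g(p\wedge(q+\alpha\mathbf 1))\qquad(p,q\in\mathbf R^n,\ \alpha\ge0).$$
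Its restriction to $\mathbf Z^n$ is then discrete L$^\natural$-convex. A convex function is L-convex if it is submodular and satisfies $\bar g(p+\alpha\mathbf 1)=\bar g(p)+\alpha r$ for a constant $r$.

We use the four functions theorem in one variable.

**Theorem 2.1** ([1, 8]; see [4, Theorems 1.1 and 4.2]). *Suppose that nonnegative Borel functions satisfy $\phi_1(t)\phi_2(t')\le\phi_3(t\vee t')\phi_4(t\wedge t')$ for all $t,t'\in\mathbf R$. Then $\int\phi_1\int\phi_2\le\int\phi_3\int\phi_4$, both for Lebesgue measure and for counting measure on $\mathbf Z$.*

### 2.2 M-Convex Functions

A convex function $\bar f$ is M-convex if, for all $x,y\in\operatorname{dom}\bar f$ and $i$ with $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ such that
$$\bar f(x)+\bar f(y)\ge\bar f(x-\alpha(\chi_i-\chi_j))+\bar f(y+\alpha(\chi_i-\chi_j))\tag{1}$$
for all sufficiently small $\alpha\ge0$. The sum of the coordinates is constant on its domain. A function obtained from it by dropping one coordinate is called M$^\natural$-convex. The discrete notions are defined by (1) with integer vectors and $\alpha=1$.

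An *integral g-polymatroid* will mean a polytope with integer vertices whose edges are parallel to vectors $\chi_i$ or $\chi_i-\chi_j$. This class is closed under Minkowski sums. A linear function on such a polytope, extended by $+\infty$, is M$^\natural$-convex. Its restriction to $\mathbf Z^n$ is discrete M$^\natural$-convex and has the original function as its convex closure [3, 13].

**Theorem 2.2** ([14]; see also [13, Chapter 8]). *Legendre–Fenchel conjugation is a bijection between continuous M-convex and L-convex functions, and between continuous M$^\natural$-convex and L$^\natural$-convex functions. Every continuous M$^\natural$-convex function is supermodular.*

## 3 Proximity of Gibbs Distributions

Sections 3.1 and 3.2 state the results for the two classes. The proofs are collected in Section 3.3.

### 3.1 Bound for L-Convex Functions

**Theorem 3.1.** *Let $\bar g$ be a normalizable continuous L$^\natural$-convex function on $\mathbf R^n$. Its Gibbs distributions have a coupling $(P,\bar P)$ such that, almost surely,*
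$$\bar P-n\mathbf 1\le P\le\bar P+n\mathbf 1 .$$

The usual chain example (compare [10]) shows that $n$ is optimal even for the means. Let $\bar g(p)=-Kp(n)$ on the set
$$0\le p(i)-p(i-1)\le1-\varepsilon\qquad(1\le i\le n),$$
where $p(0)=0$. Then $P=\mathbf 0$, whereas $\mathrm E\bar P(n)\to(1-\varepsilon)n$ as $K\to\infty$.

### 3.2 Bounds for M-Convex Functions

The next theorem is the main result. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 3.2.**

(1) *For every $n\ge1$ and $\varepsilon>0$ there is a linear function $\bar f$ on a full-dimensional integral g-polymatroid in $\mathbf R^n$ with the following properties. The function $\bar f$ and its restriction to $\mathbf Z^n$ are M$^\natural$-convex and have the same unique minimizer. For $X\sim\mu^{\mathbf Z}_{\bar f}$ and $\bar X\sim\mu^{\mathbf R}_{\bar f}$,*
$$|\mathrm EX(n)-\mathrm E\bar X(n)|\ge\tfrac12F_{n+1}-\varepsilon .$$

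(2) *For every $n\ge3$ there is a full-dimensional integral g-polymatroid in $\mathbf R^n$ whose centroid is at $\ell_\infty$-distance at least*
$$\frac1{80}\Bigl(\frac{1+\sqrt{17}}4\Bigr)^n$$
*from the average of its integer points.*

By part (1), the bound $n$ fails for every $n\ge6$. In part (2), let $\bar f$ be the indicator function of the polytope. Every continuous minimizer is then close to a discrete one. Nevertheless, a uniformly random continuous minimizer must be moved an exponential expected distance to become a uniformly random discrete minimizer. These are absolute distances, as in [12]. The polytopes in the proof are large, and we do not estimate their size.

Exponential growth is the worst that can happen. The following bound does not require the restriction to $\mathbf Z^n$ to be M$^\natural$-convex.

**Theorem 3.3.** *There is an absolute constant $C$ such that the Gibbs distributions of every normalizable continuous M$^\natural$-convex function on $\mathbf R^n$ have a coupling with $\mathrm E\|X-\bar X\|\le C^n$.*

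**Corollary 3.4.** *The supremum of $\operatorname{prox}$ over normalizable functions in $n$ variables is $n$ in the L$^\natural$-convex class and $2^{\Theta(n)}$ in the M$^\natural$-convex class. Over full-dimensional integral g-polymatroids in $\mathbf R^n$, the supremum of the distance between the centroid and the average of the integer points is also $2^{\Theta(n)}$.*

We do not determine the optimal base, nor whether Theorem 3.3 has an almost sure version.

### 3.3 Proofs

**Lemma 3.5.** *It suffices to prove Theorems 3.1 and 3.3 for finite-valued functions.*

*Proof.* Let $\varphi\ge a\|\cdot\|-b$ be the given function. For $K\ge a$ put
$$\varphi_K(x)=\min_y\{\varphi(y)+K\|x-y\|\}.$$
The conjugate of $\varphi_K$ is the conjugate of $\varphi$ restricted to $[-K,K]^n$. Restriction to a box preserves both L$^\natural$- and M$^\natural$-convexity. By Theorem 2.2, $\varphi_K$ is therefore a finite-valued member of the same class as $\varphi$.

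We have $\varphi_K\ge a\|\cdot\|-b$, and $\varphi_K\uparrow\varphi$ pointwise as $K\to\infty$. By dominated convergence, both Gibbs distributions converge in total variation. The couplings for $\varphi_K$ thus have a weak limit point, which is a coupling for $\varphi$. Both asserted bounds pass to weak limits. □

#### Proof for Theorem 3.1

Assume that $\bar g$ is finite-valued. The positive function $\psi=e^{-\bar g}$ satisfies
$$\psi(p)\psi(q)\le\psi((p-\alpha\mathbf 1)\vee q)\,\psi(p\wedge(q+\alpha\mathbf 1))\qquad(\alpha\in\{0,1\}).\tag{2}$$
Property (2) is preserved when one variable is integrated over $\mathbf R$ or summed over $\mathbf Z$. To see this, apply Theorem 2.1 to the following four functions of $t$:
$$\psi(p,t+\alpha),\quad\psi(q,t),\quad\psi((p-\alpha\mathbf 1)\vee q,t),\quad\psi(p\wedge(q+\alpha\mathbf 1),t+\alpha).$$

Let $\nu_k$ be the distribution proportional to $\psi$ on $\mathbf Z^k\times\mathbf R^{n-k}$. We shall couple $\nu_{k-1}$ and $\nu_k$ within $\ell_\infty$-distance 1. Gluing these $n$ couplings proves the theorem.

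Move the $k$th variable to the front. Let $\psi_j$ be the function of the first $j$ variables obtained by summing or integrating out the others. It is the same for $\nu_{k-1}$ and $\nu_k$, and it satisfies (2).

*The first coordinate.* Let $T\in\mathbf R$ and $N\in\mathbf Z$ have distributions proportional to $\psi_1$. By (2), the ratio $\psi_1(t+1)/\psi_1(t)$ is nonincreasing in $t\in\mathbf R$. Hence, for $0\le\theta\le1$, the ratio $\psi_1(i+\theta)/\psi_1(i)$ is nonincreasing in $i\in\mathbf Z$, and $\psi_1(i-\theta)/\psi_1(i)$ is nondecreasing.

Integrate over $\theta$, and recall that a monotone likelihood ratio implies stochastic order. We find that $N$ lies stochastically between $\lfloor T\rfloor$ and $\lceil T\rceil$. If $T$ and $N$ are generated as quantiles of one uniform random variable, then $\lfloor T\rfloor\le N\le\lceil T\rceil$ almost surely.

*The remaining coordinates.* Let $p,p'\in\mathbf R^{j-1}$ satisfy $p\le p'+\alpha\mathbf 1$, where $\alpha\in\{0,1\}$. For $t\ge t'$, inequality (2) gives
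$$\psi_j(p,t)\,\psi_j(p',t'-\alpha)\le\psi_j(p',t-\alpha)\,\psi_j(p,t').$$
Thus the $j$th coordinate given $p$ is stochastically at most $\alpha$ plus the $j$th coordinate given $p'$.

Generate each further coordinate of the two vectors as conditional quantiles of a common, fresh uniform variable. By the two cases $\alpha=0,1$, this preserves a relation $p\le p'\le p+\mathbf 1$. The first coordinates satisfy this relation in one of the two orders, and therefore so do the complete vectors. □

#### Proof for Theorem 3.2

We construct a polytope in which, after a change of signs, the upper limit of each coordinate is nearly a constant plus the sum of all earlier coordinates of opposite parity. A discretization error in one coordinate is then passed on to every later coordinate of opposite parity.

*The polytope.* For positive integers $c_1,\dots,c_n$ put
$$Q=\sum_{i=1}^n(-1)^ic_i\operatorname{conv}\bigl(\{\mathbf 0,\chi_i\}\cup\{\chi_i-\chi_k\mid i<k\le n,\ k-i\text{ odd}\}\bigr).$$
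Each summand is an integral g-polymatroid, and hence so is $Q$. In the variables $y_k=(-1)^kx(k)$, the points of $Q$ are those of the form
$$y_k=a_k+\sum_ib_{ik},\qquad b_{ik}\ge0,\qquad\sum_kb_{ik}\le a_i\le c_i,\tag{3}$$
where $b_{ik}$ is present only when $k-i$ is positive and odd. Define
$$z_k=\sum_{\substack{i<k\\k-i\text{ odd}}}\min(y_i,c_i)-\sum_{\substack{i<k\\k-i\text{ even}}}(y_i-c_i)_+
=\sum_{\substack{i<k\\k-i\text{ odd}}}y_i-\sum_{i<k}(y_i-c_i)_+ .\tag{4}$$
Then $z_1=0$, $z_2=\min(y_1,c_1)$, and
$$z_{k+2}=z_k-(y_k-c_k)_++\min(y_{k+1},c_{k+1}).\tag{5}$$
We claim that $Q$ is described by
$$0\le y_k\le c_k+z_k\qquad(1\le k\le n).\tag{6}$$

Suppose that (3) holds. Then $a_i\le\min(y_i,c_i)$ and $(y_j-c_j)_+\le\sum_ib_{ij}$. Summing the latter inequality over the $j\le k$ of the same parity as $k$ gives $(y_k-c_k)_+\le z_k$. This implies (6).

Conversely, by (5) and induction, the first $k-1$ conditions in (6) imply $z_k\ge0$. The $k$th condition then gives $(y_k-c_k)_+\le z_k$. Put $a_i=\min(y_i,c_i)$, and choose the $b_{ik}$ in increasing order of $k$ so that $\sum_ib_{ik}=(y_k-c_k)_+$. This is possible because, at step $k$, the unused amounts of the eligible $a_i$ total exactly $z_k$. The claim follows. In particular, $Q$ contains the box $0\le y_k\le c_k$.

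*Adding one coordinate.* Fix $\theta\ge0$ and let $\bar f=-\theta\sum_ky_k/c_k$ on $Q$. For a function $u$ of $y_1,\dots,y_k$, let $D_k(u)$ be its discrete mean minus its continuous mean in the $k$-dimensional instance with parameters $c_1,\dots,c_k$. Put
$$\omega(v)=\frac{e^{\theta v}}{\int_0^1e^{\theta w}\,dw},\qquad v_0=\int_0^1v\,\omega(v)\,dv,\qquad G(v)=(v-v_0)\omega(v),\qquad\kappa=G(1).$$
Since $\int_0^1G=0$ and $G'=\omega+\theta G$, we have $G(0)=\kappa-1$. Thus $\kappa=1/2$ for $\theta=0$, and $\kappa=1-v_0\omega(0)\to1$ as $\theta\to\infty$.

Fix $c_1,\dots,c_{k-1}$ and let $c=c_k\to\infty$. The quantity $z=z_k$ is nonnegative, bounded independently of $c$, and integral at integer points. Uniformly in the earlier coordinates,
$$\frac1c\int_0^{c+z}\omega(t/c)\,dt\to1,\qquad\frac1c\sum_{t=0}^{c+z}\omega(t/c)\to1,$$
and
$$\int_0^{c+z}G(t/c)\,dt\to\kappa z,\qquad\sum_{t=0}^{c+z}G(t/c)\to\kappa z+\frac{G(0)+G(1)}2 .$$
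The last limit follows from the trapezoidal rule.

The first pair of limits shows that the distributions of the earlier coordinates tend to those of the $(k-1)$-dimensional instance. The second pair gives the limiting means of $y_k-v_0c$. Also, $(y_k-c)_+$ is bounded, and it is nonzero with probability $O(1/c)$. Consequently, for each fixed bounded Borel function $u$ of $y_1,\dots,y_{k-1}$,
$$D_k(u)\to D_{k-1}(u),\qquad D_k((y_k-c_k)_+)\to0,\qquad D_k(y_k)\to\kappa D_{k-1}(z_k)+\kappa-\tfrac12 .\tag{7}$$

*Part (1).* Given $\eta>0$, choose $c_1<c_2<\cdots<c_n$ successively, so large that the limits (7) are attained within $\eta$. Here $u$ ranges over $y_i$ and $(y_i-c_i)_+$ for $i<k$. By (4), we get $D_n(y_k)=d_k+O(\eta)$, where the implied constant depends only on $n$ and $\theta$, and
$$d_k=\kappa\sum_{\substack{i<k\\k-i\text{ odd}}}d_i+\kappa-\tfrac12 .$$
At $\kappa=1$ this gives $d_1=1/2$, $d_2=1$ and $d_{k+2}=d_{k+1}+d_k$. Hence $d_n=F_{n+1}/2$. Taking first $\theta$ large and then $\eta$ small proves the inequality.

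The coefficients of $\bar f$ are nonzero and distinct, so $\bar f$ is not constant on any edge of $Q$. Its minimizer is therefore a unique vertex, which is integral.

*Part (2).* Take $\theta=0$ and $c_1=c_2=1$, and choose $c_3,\dots,c_n$ as above. The two-dimensional instance is the trapezoid $0\le y_1\le1$, $0\le y_2\le1+y_1$. It has five integer points and area $3/2$. Direct calculation gives
$$D_2(z_3)=\tfrac35-\tfrac23=-\tfrac1{15},\qquad D_2\bigl(z_2-(y_2-1)_+\bigr)=\tfrac25-\tfrac49=-\tfrac2{45}.$$
By (5) and (7), we have $D_n(y_k)=d_k+O(\eta)$ for $k\ge3$, where now
$$d_3=-\tfrac1{30},\qquad d_4=-\tfrac7{180},\qquad d_{k+2}=d_k+\tfrac12d_{k+1}.$$
The number $\zeta=(1+\sqrt{17})/4$ satisfies $\zeta^2=1+\zeta/2$. The inequality $-d_k\ge\zeta^k/70$ holds for $k=3,4$, and hence for all $k\ge3$. Taking $\eta$ small completes the proof. □

#### Proof for Theorem 3.3

We eliminate variables, starting with the direction in which the function is flattest. We then group the elimination steps into blocks according to their length scales. A block of $m$ steps will multiply the error by at most $C^m$. Throughout, $C$ denotes an absolute constant that may change from line to line.

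Assume that $\bar f$ is finite-valued. Restore the dropped coordinate to obtain an M-convex function on
$$H_n=\Bigl\{x\in\mathbf R^{n+1}\Bigm|\sum_ix(i)=0\Bigr\}.$$
Translate it and subtract a constant so that the resulting function $f_n$ satisfies $\min f_n=f_n(\mathbf 0)=0$. The integer points become a translate $\Lambda_n$ of $H_n\cap\mathbf Z^{n+1}$.

Suppose that $f_k$ has been defined on $H_k$, the sum-zero space with $k+1$ coordinates. For $i\ne j$ put
$$\ell_k(i,j)=\max\{\lambda\ge0\mid f_k(\lambda(\chi_i-\chi_j))\le1\},\qquad R_k=1+\sum_{i\ne j}\lceil\ell_k(i,j)\rceil .$$
If $k\ge1$, let $W_k=\ell_k(a,b)$ be the largest of the $\ell_k(i,j)$, and put $u_k=\chi_a-\chi_b$. Replacing coordinates $a$ and $b$ by their sum maps $H_k$ onto $H_{k-1}$. Define $f_{k-1}$ by minimizing $f_k$ over the fibers of this map.

The conjugate of $f_{k-1}$ is the conjugate of $f_k$ with two variables identified, so it is L-convex. By Theorem 2.2, every $f_k$ is M-convex. It is also finite on $H_k$, grows at least linearly, and has minimum $0$ at the origin.

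Write $\pi_k$ for the composite map onto $H_k$ from any higher level. These maps do not increase the norm. Put $\Lambda_k=\pi_k\Lambda_n$. Let $\mathrm E_k^{\mathbf R}$ and $\mathrm E_k^{\mathbf Z}$ denote expectation under the distributions proportional to $e^{-f_k}$ on $H_k$ and on $\Lambda_k$.

**Lemma 3.6.**

(a) *If $f_k(z)\le1$, then $\|z\|\le4R_k$.*

(b) *$W_{k-1}\le8W_k$ for $k\ge2$.*

(c) *Under both distributions, $\mathrm E_k\exp(\|z\|/(8R_k))\le4$.*

(d) *$R_k\le1+\sum_{j=1}^k(k-j+2)^2(W_j+1)$.*

*Proof.* Write $f=f_k$. Fix $z\in H_k$ and $i$ with $z(i)>0$, and let $J=\{j\mid z(j)<0\}$. For $\lambda\in\mathbf R_+^J$ put
$$d_\lambda=\sum_{j\in J}\lambda_j(\chi_i-\chi_j),\qquad\Psi(\lambda)=f(z-d_\lambda)+f(d_\lambda)-f(z).$$
The function $\Psi$ is continuous and coercive, and $\Psi(\mathbf 0)=0$. It is supermodular by Theorem 2.2, applied after dropping coordinate $i$.

Choose a minimizer $\lambda$ of $\Psi$ with the largest coordinate sum. Suppose that this sum is less than $z(i)/2$. Apply (1) to $z-d_\lambda$, $d_\lambda$ and $i$. The resulting index $j$ satisfies $z(j)\le(z-2d_\lambda)(j)<0$, so $j\in J$. We can then increase $\lambda_j$ without increasing $\Psi$, a contradiction.

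Supermodularity also gives $\Psi(\lambda_j\chi_j)\le\Psi(\lambda)-\Psi(\lambda-\lambda_j\chi_j)\le0$. Thus
$$\sum_{j\in J}\lambda_j\ge\frac{z(i)}2,\qquad f(z-\lambda_j(\chi_i-\chi_j))+f(\lambda_j(\chi_i-\chi_j))\le f(z)\quad(j\in J).\tag{8}$$

If $f(z)\le1$, then (8) gives $\lambda_j\le\ell_k(i,j)$. Therefore
$$\|z\|\le4\sum_{i:\,z(i)>0}\ \sum_{j:\,z(j)<0}\ell_k(i,j).\tag{9}$$
This proves (a). For (b), choose $z$ with $f_k(z)\le1$ and $\pi_{k-1}z=W_{k-1}u_{k-1}$. It has at most four nonzero coordinates, so (9) gives $2W_{k-1}\le\|z\|\le16W_k$.

For (c), put $v=\chi_i-\chi_j$ and $L_{ij}=\lceil\ell_k(i,j)\rceil$. Let $\xi_{ij}(z)$ be the largest $\lambda\ge0$ with $f(z-\lambda v)+f(\lambda v)\le f(z)$. By convexity this inequality holds for all $\lambda\in[0,\xi_{ij}(z)]$. Also by convexity, $f(qL_{ij}v)\ge q$ for integers $q\ge0$. Hence
$$\xi_{ij}(z)\ge qL_{ij}\quad\Longrightarrow\quad e^{-f(z)}\le e^{-q}e^{-f(z-qL_{ij}v)} .$$
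Both reference measures are invariant under the integer translation $qL_{ij}v$, so this event has probability at most $e^{-q}$. It follows that $\mathrm E_k\exp(\xi_{ij}/(2L_{ij}))\le2\sqrt e<4$. By (8), $\|z\|\le4\sum_{i\ne j}\xi_{ij}(z)$. Convexity of the exponential, with weights proportional to $L_{ij}$, proves (c).

For (d), suppose that two coordinates of $H_k$ first become merged in the step from $H_j$ to $H_{j-1}$. Their value of $\ell_k$ is at most $W_j$, because $f_j\circ\pi_j\le f_k$. After $k-j+1$ merging steps, at most $(k-j+2)^2$ ordered pairs have been merged. □

**Lemma 3.7.** *Let $k\le l$, $x\in H_l$, $s=\pi_kx$ and $s'\in H_k$. There is $x'\in H_l$ with $\pi_kx'=s'$ such that*
$$f_l(x')-f_k(s')\le f_l(x)-f_k(s),\qquad\|\pi_j(x-x')\|\le2^{j-k}\|s-s'\|\quad(k\le j\le l).$$

*Proof.* We can lift one level at a time, so assume $l=k+1$. Let $a,b$ be the merged coordinates, and let $y$ be the vector of the other coordinates, which determines $s$. Write $f_l=\phi(y,t)$, where $t$ is coordinate $a$. The function $\phi$ is supermodular.

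Fix $\lambda=f_l(x)-f_k(s)$. For every $y$, the interval $\{t\mid\phi(y,t)\le\min\phi(y,\cdot)+\lambda\}$ has endpoints
$$t^+(y)=\max\{t\mid\phi(y,t)-\phi(y,t')\le\lambda\text{ for all }t'\le t\},$$
$$t^-(y)=\min\{t\mid\phi(y,t)-\phi(y,t')\le\lambda\text{ for all }t'\ge t\}.$$
By supermodularity both are nonincreasing in $y$. By symmetry, the same holds for the endpoints measured in coordinate $b$.

Express $x$ as a convex combination of the two endpoints, and keep the coefficients fixed as $y$ varies. Raising one entry of $y$ by $\delta$ lowers coordinates $a$ and $b$ by nonnegative amounts whose sum is $\delta$. The point therefore moves by $2\delta$ in norm. Changing the entries of $y$ one at a time yields $x'$. □

We now define the blocks. Put
$$\Gamma=2^{16},\qquad a_0=\Gamma^n,\qquad a_j=W_j/\Gamma^j\quad(1\le j\le n).$$
Call $k\in\{0,\dots,n\}$ a *break* if $a_i\le a_j$ whenever $i\le k<j$. In particular, $n$ is a break. For a break $k$ put
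$$\alpha_k=\max_{j\le k}a_j,\qquad\beta_k=\min_{j>k}a_j,\qquad\rho_k=\Gamma^{k+1}\beta_k/16,$$
with the convention $\beta_n=\alpha_n$.

**Lemma 3.8.** *Every break $k$ satisfies*
$$\rho_k\ge\Gamma^n,\qquad R_k\le\rho_k/400,\qquad W_{k+j}\ge16^j\rho_k\quad(1\le j\le n-k).$$
*The smallest break $k_0$ satisfies $R_{k_0}\le C^n$. Consecutive breaks $k<l$ satisfy $\rho_l\ge\Gamma^{l-k}\rho_k$ and $R_l\le C^{l-k}\rho_k$.*

*Proof.* Lemma 3.6(d) gives $R_k\le10\alpha_k\Gamma^k$. Together with $a_0\le\alpha_k\le\beta_k$, this gives the three displayed inequalities. The bound on $\rho_l$ follows from $\beta_l\ge\beta_k$.

Let $k<l$ be consecutive breaks, and let $\beta_k<c<\alpha_l$. Let $i$ be the first index with $a_i>c$, so that $k<i\le l$. If $a_j>c$ for all $j$ with $i\le j\le l$, then the same holds for all $j\ge i$, and $i-1$ is a break. This forces $i-1=k$ and $\beta_k>c$, a contradiction. Hence $a_{j+1}\le c<a_j$ for some $j$ with $k<j<l$.

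Thus the intervals $[a_{j+1},a_j)$ with $k<j<l$ cover $(\beta_k,\alpha_l)$. By Lemma 3.6(b), $a_j/a_{j+1}\le8\Gamma$ for $j\ge1$. Therefore $\alpha_l\le(8\Gamma)^{l-k}\beta_k$, which gives the bound on $R_l$.

Since there is no break below $k_0$, the same argument shows that the intervals with $1\le j<k_0$ cover $(a_0,\alpha_{k_0})$. Hence $\alpha_{k_0}\le(8\Gamma)^n\Gamma^n$, which gives the bound on $R_{k_0}$. □

For a break $k$, let $\mathcal H_k$ be the set of functions $h:H_k\to\mathbf R$ such that
$$\mathrm E_k^{\mathbf R}h=0,\qquad\operatorname{Lip}h(s):=\limsup_{s'\to s}\frac{|h(s')-h(s)|}{\|s'-s\|}\le e^{2\|s\|/\rho_k}\quad(s\in H_k).$$
Put $\Delta_k=\sup_{h\in\mathcal H_k}|\mathrm E_k^{\mathbf Z}h|$. For $h\in\mathcal H_k$ we have
$$|h(s)-h(\mathbf 0)|\le\|s\|e^{2\|s\|/\rho_k}\le16R_ke^{\|s\|/(8R_k)} .$$
Lemma 3.6(c) therefore gives
$$|h(\mathbf 0)|\le64R_k,\qquad\Delta_k\le128R_k.\tag{10}$$

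**Lemma 3.9.** *Consecutive breaks $k<l$ satisfy $\Delta_l+1\le C^{l-k}(\Delta_k+1)$.*

*Proof.* Put $m=l-k$ and $\rho=\rho_k$, and let $Y\subseteq H_l$ be the kernel of $\pi_k$. For each coordinate of $H_k$, choose one of the coordinates of $H_l$ merged into it. Let $\sigma:H_k\to H_l$ place each entry on the chosen coordinate and put zeros elsewhere.

The $m$ coordinates not chosen identify $Y$ with $\mathbf R^m$ and its integer points with $\mathbf Z^m$. We measure volume in these coordinates. For $s\in H_k$ and $\lambda\ge0$ define
$$K(s,\lambda)=\{t\in Y\mid f_l(\sigma s+t)-f_k(s)\le\lambda\}.$$
Also define
$$K=K(\mathbf 0,m),\qquad L=K-K,\qquad V=\operatorname{vol}L,$$
$$B=\{t\in Y\mid\|\pi_{k+j}t\|\le2^{j+1}\ (1\le j\le m)\}.$$
Lemma 3.7 gives
$$K(s,\lambda)\subseteq K(s',\lambda)+\|s-s'\|B.\tag{11}$$

*Step 1: the body $L$ contains a large multiple of $B$.* For $1\le i\le m$, lift $W_{k+i}u_{k+i}$ to a point $v_i\in H_l$ by Lemma 3.7 with $x=\mathbf 0$. Then $f_l(v_i)\le1$ and $v_i\in K$. The vectors $w_i=v_i/W_{k+i}$ satisfy
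$$\pi_{k+j}w_i=\mathbf 0\ \ (j<i),\qquad\|\pi_{k+i}w_i\|=2,\qquad\|\pi_{k+j}w_i\|\le2^{j-i+1}\ \ (j>i).$$
They therefore form a basis of $Y$. If $\sum_i\gamma_iw_i\in B$, applying $\pi_{k+j}$ gives
$$2^{-j}|\gamma_j|\le1+\sum_{i<j}2^{-i}|\gamma_i| .$$
By induction, $|\gamma_j|\le4^j/2$. Since $W_{k+j}\ge16^j\rho$ and $\pm v_j\in L$, we obtain
$$\rho B\subseteq\frac12\sum_{j=1}^m4^{-j}[-v_j,v_j]\subseteq\frac16L.\tag{12}$$

*Step 2: volumes and boundary layers.* If a convex body $M$ contains $\pm v$, then
$$\operatorname{vol}(M+\tau[-v,v])\le(1+m\tau)\operatorname{vol}M\qquad(\tau\ge0).$$
Indeed, the left side is affine in $\tau$ and at most $(1+\tau)^m\operatorname{vol}M$, with equality at $\tau=0$. Applying this repeatedly and using (12),
$$\operatorname{vol}(L+\tau\rho B)\le V\prod_j(1+m\tau4^{-j})\le V\prod_j(1+m2^{-j})(1+\tau2^{-j})\le e^{m+\tau}V .$$
By convexity, $K(\mathbf 0,\lambda)\subseteq(1+\lambda/m)K$. By (11), the set $K(s,\lambda)$ is thus contained in
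$$M(s,\lambda)=(1+\lambda/m)(L+\|s\|B),\qquad\operatorname{vol}M(s,\lambda)\le(1+\lambda/m)^me^{m+\|s\|/\rho}V.\tag{13}$$

For $0<\delta\le\rho$ we claim that
$$\operatorname{vol}(\partial K(s,\lambda)+\delta B)\le2^{m+1}\frac\delta\rho\operatorname{vol}M(s,\lambda).\tag{14}$$
Write $A=K(s,\lambda)$ and $M=M(s,\lambda)$. By monotonicity of mixed volumes [17, Section 5.1] and $\rho B\subseteq M$, the part of the layer outside $A$ has volume at most
$$\operatorname{vol}(M+\delta B)-\operatorname{vol}M\le\bigl((1+\delta/\rho)^m-1\bigr)\operatorname{vol}M\le2^m\frac\delta\rho\operatorname{vol}M .$$
The part inside $A$ has volume at most the term linear in $\delta$ of $\operatorname{vol}(A+\delta B)$, and so obeys the same bound. For a polytope $A$, this holds because the inner part is covered by the prisms $F-[0,\delta]b_F$, where $F$ is a facet and $b_F\in B$ maximizes its outer normal. The general case follows by approximation from inside. This proves (14).

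Put $\Phi=\exp(\lambda/4+\|s\|/\rho)$. Since $(1+\lambda/m)^m\le4^me^{\lambda/4}$, we get from (13) and (14)
$$\operatorname{vol}K(s,\lambda)\le C^mV\Phi,\qquad\operatorname{vol}(\partial K(s,\lambda)+\delta B)\le C^m\frac\delta\rho V\Phi.\tag{15}$$
Below we tile $Y$ by unit cubes centered on a translate of $\mathbf Z^m$. Any such cube that meets $\partial A$ lies in $\partial A+mB$. Note that $m\le\rho$.

*Step 3: the normalizing sums.* Put $Z_j=\sum_{s\in\Lambda_j}e^{-f_j(s)}$. We show that
$$Z_l\ge C^{-m}VZ_k.\tag{16}$$
Let $s\in\Lambda_k$ with $\|s\|\le\rho$, and put $A=K(s,m)$. By (11) and (12), $L\subseteq(A-A)+\frac13L$. Comparing support functions gives $\frac23L\subseteq A-A$. The Rogers–Shephard inequality $\operatorname{vol}(A-A)\le\binom{2m}m\operatorname{vol}A$ [16] now yields $\operatorname{vol}A\ge6^{-m}V$.

The vectors $t$ with $\sigma s+t\in\Lambda_l$ form a translate of $\mathbf Z^m$. By (13), (14) and $\rho\ge\Gamma^m$, the number of them in $A$ is at least
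$$\operatorname{vol}A-\operatorname{vol}(\partial A+mB)\ge6^{-m}V-\frac{2em(4e)^m}{\rho}V\ge\tfrac12\,6^{-m}V .$$
Each contributes at least $e^{-m}e^{-f_k(s)}$ to $Z_l$. By Lemmas 3.6(c) and 3.8, the points $s$ with $\|s\|\le\rho$ carry at least half of $Z_k$. This proves (16).

*Step 4: integrating a test function over the fibers.* Fix $h\in\mathcal H_l$. Consider a point $x=\sigma s'+t$ with $\|s'-s\|\le1$ and $t\in K(s,\lambda)+mB$. By Lemma 3.6(a), convexity and (11),
$$\|x\|\le4R_l(1+\lambda)+2^{m+2}(\|s\|+m).$$
Lemma 3.8 then gives
$$e^{2\|x\|/\rho_l}\le e\,\Phi^{1/2},\qquad\|x\|\le C^m\rho\,(1+\lambda+\|s\|/\rho)\le C^m\rho\,\Phi^{1/2}.$$
Using (10) at level $l$ and $R_l\le C^m\rho$, we obtain at all such points
$$\operatorname{Lip}h(x)\le e\,\Phi,\qquad|h(x)|\le C^m\rho\,\Phi.\tag{17}$$

Let $I(s,\lambda)=\int_{K(s,\lambda)}h(\sigma s+t)\,dt$. For $s\in\Lambda_k$, let $S(s,\lambda)$ be the sum of $h(\sigma s+t)$ over those $t\in K(s,\lambda)$ with $\sigma s+t\in\Lambda_l$. We claim that, for $\delta=\|s-s'\|\le1$,
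$$|I(s',\lambda)-I(s,\lambda)|\le C^m\delta V\Phi^2,\qquad|S(s,\lambda)-I(s,\lambda)|\le C^mV\Phi^2.\tag{18}$$

For the first inequality, changing the integrand costs at most $e\delta\Phi\operatorname{vol}K(s',\lambda)$. By (11), the symmetric difference of the two domains lies in the union of their $\delta B$-boundary layers. Changing the domain therefore costs at most $C^m\rho\Phi\cdot(\delta/\rho)V\Phi$, by (15) and (17). Here replacing $s$ by $s'$ changes $\Phi$ by a factor of at most $e$.

For the second inequality, compare the sum and the integral cube by cube. The cubes contained in $K(s,\lambda)$ cost at most $em\Phi\operatorname{vol}K(s,\lambda)$ in total. Every other cube meeting $K(s,\lambda)$ costs at most $C^m\rho\Phi$, and by (15) there are at most $C^m(m/\rho)V\Phi$ such cubes. This proves (18).

Now define
$$\tilde h(s)=\frac1V\int_0^\infty e^{-\lambda}I(s,\lambda)\,d\lambda=\frac1V\int_Yh(\sigma s+t)\,e^{f_k(s)-f_l(\sigma s+t)}\,dt .$$
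Fubini's theorem gives $\mathrm E_k^{\mathbf R}\tilde h=0$. Since $\int_0^\infty e^{-\lambda}\Phi^2\,d\lambda=2e^{2\|s\|/\rho}$, the first inequality in (18) shows that $C^{-m}\tilde h\in\mathcal H_k$. The corresponding identity for sums is
$$Z_l\,\mathrm E_l^{\mathbf Z}h=Z_k\,\mathrm E_k^{\mathbf Z}\int_0^\infty e^{-\lambda}S(s,\lambda)\,d\lambda .$$
By the second inequality in (18), followed by (16) and Lemma 3.6(c),
$$|\mathrm E_l^{\mathbf Z}h|\le\frac{VZ_k}{Z_l}\Bigl(|\mathrm E_k^{\mathbf Z}\tilde h|+C^m\,\mathrm E_k^{\mathbf Z}e^{2\|s\|/\rho}\Bigr)\le C^m(\Delta_k+1).$$
This proves the lemma. □

By (10) and Lemma 3.8, $\Delta_{k_0}\le C^n$. The block lengths sum to at most $n$, so repeated use of Lemma 3.9 gives $\Delta_n\le C^n$.

Every 1-Lipschitz function on $H_n$ belongs to $\mathcal H_n$ after its continuous mean is subtracted. By Kantorovich–Rubinstein duality [19, Theorem 1.14], the minimum of $\mathrm E\|X-\bar X\|$ over couplings equals the supremum of the difference of the two means over such functions. It is therefore at most $\Delta_n$. Undoing the translation and dropping the extra coordinate completes the proof of Theorem 3.3. □
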